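# A SHORT PROOF OF THE ONE-TERM EDGEWORTH EXPANSION FOR STUDENT'S t STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloznelis and Putter showed that Student's t statistic admits a one-term Edgeworth expansion with error $o(N^{-1/2})$ when the observations are i.i.d., non-lattice and have a finite third moment. We give a short, self-contained proof in which only sums of independent random variables are expanded. The same estimate yields their bootstrap theorem under the same assumptions, and their $O(N^{-1})$ bound under Cramér's condition and a finite fourth moment.

*Mathematics Subject Classification.* Primary 62E20; secondary 60F05.

*Key words and phrases.* Student's statistic, Edgeworth expansion, bootstrap, self-normalized sum, concentration inequality.

## 1. Introduction and Results

Consider i.i.d. observations $X_1,X_2,\dots$ with mean $\mu$ and variance $0<\sigma^2<\infty$. For $N\ge2$, Student's statistic is

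$$T_N=\sqrt N\,\frac{\overline X-\mu}{\hat\sigma},\qquad \overline X=\frac1N\sum_{j=1}^NX_j,\qquad \hat\sigma^2=\frac1N\sum_{j=1}^N(X_j-\overline X)^2 .$$

We put $T_N=0$ when $\hat\sigma=0$; the proofs work for any other convention. Let $\beta_s=\mathbf E|X_1-\mu|^s$. If $\beta_3<\infty$, set $\kappa_3=\mathbf E(X_1-\mu)^3/\sigma^3$ and

$$G(x)=\Phi(x)+\frac{\kappa_3}{6\sqrt N}(2x^2+1)\Phi'(x),\qquad \Delta_N=\sup_x\big|\mathbf P\{T_N\le x\}-G(x)\big|,$$

where $\Phi$ is the standard normal distribution function.

Expansions for $T_N$ go back to Chung (1946) and Bhattacharya and Ghosh (1978). Hall (1987) obtained them under minimal moment conditions for distributions with an absolutely continuous component. For the one-term expansion, Bloznelis and Putter (1998, 2003) weakened this smoothness assumption to non-latticeness. Later work treats the leading term of the normal approximation (Hall and Wang (2004)), general classes of Studentized statistics (Jing and Wang (2010)), and non-uniform expansions for symmetric non-singular distributions (Beckedorf and Rohde (2022)). Das (2026) gives multivariate expansions, assuming more than three moments and a joint Cramér condition for the observations and their squares.

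The purpose of this note is to give a simple proof of the theorem of Bloznelis and Putter.

**Theorem 1.** *If $X_1$ has a non-lattice distribution and $\beta_3<\infty$, then $\Delta_N=o(N^{-1/2})$ as $N\to\infty$.*

**Bootstrap.** Draw $N$ observations with replacement from $\mathbb X=(X_1,\dots,X_N)$. Let $T_N^*$ be their Student statistic, with $\overline X$ in the role of $\mu$.

**Theorem 2.** *Under the assumptions of Theorem 1, almost surely,*

$$\sup_x\big|\mathbf P\{T_N\le x\}-\mathbf P\{T_N^*\le x\mid\mathbb X\}\big|=o(N^{-1/2}).$$

For $u\ge1$ put

$$\rho_u=1-\sup\big\{|\mathbf E\,e^{itX_1}|:\ \sigma^2/(9\beta_3)\le|t|\le u/\sigma\big\}.$$

**Theorem 3.** *There is an absolute constant $c$ such that, if $N\ge2$, $\beta_4<\infty$ and $\rho:=\rho_{\sqrt N}>0$, then*

$$\Delta_N\le\frac cN\Big(\frac{\beta_4}{\sigma^4}+\frac1\rho\Big).$$

Cramér's condition $\limsup_{|t|\to\infty}|\mathbf E\,e^{itX_1}|<1$ keeps $\rho$ away from zero, so together with $\beta_4<\infty$ it gives $\Delta_N=O(N^{-1})$. Theorems 2 and 3 are also due to Bloznelis and Putter (1998), except that their version of Theorem 3 has the weaker bound $c\beta_4/(\sigma^4\rho^2N)$.

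**The method.** The original proof expands the characteristic function of a nonlinear statistic through a chain of some thirty intermediate approximations. For Theorem 3 it also needs the data-dependent smoothing of Bentkus, Götze and van Zwet (1997). We use neither.

We replace the square root in the denominator by its tangent line. This leaves a sum of independent variables and an error controlled by $\eta^2$, where $\eta$ is the fluctuation of the sum of squares. If $\eta_A$ and $\eta_B$ are the contributions of the two halves of the sample, then

$$\eta^2\le4\max(\eta_A^2,\eta_B^2).$$

Thus the error is always dominated by a function of one half. Given that half, the other half is a sum of independent variables which has to fall into a fixed short interval. The Edgeworth expansion for sums bounds the probability of this.

Most of the ingredients are known.

- The passage from $T_N$ to a self-normalized sum is in Efron (1969).
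- The tangent-line approximation is standard in Berry–Esseen theory; see Wang and Jing (1999), Novak (2000), Nagaev (2002) and Pinelis (2011). Jing, Shao and Wang (2003) combine it with exponential tilting.
- Treating a nonlinear remainder as an interval of random length is the approach of Chen and Shao (2007) and Shao and Zhou (2016). Their concentration inequalities contain a term of order $N^{-1/2}$, which is too large here.
- Conditioning on part of the sample, the comparison of characteristic functions behind (3.5), and the reduction to a bound such as (2.1) all occur in Bloznelis and Putter (1998). The bootstrap deduction follows Singh (1981).

Our contribution is the use of the two halves to remove the nonlinear term with second-order accuracy.

## 2. Proofs

The constants implied by $\ll$ and $O(\cdot)$ are absolute from now on. All three theorems follow from one inequality.

**Proposition 2.1.** *Let $\beta_3<\infty$, $N\ge2$, $u\ge1$ and $\rho_u>0$. Put $Z_j=(X_j-\mu)/(\sigma\sqrt N)$ and $\delta_N=N\,\mathbf E\min(|Z_1|^3,Z_1^4)$. Then*

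$$\Delta_N\ll\mathcal R,\qquad\text{where}\quad \mathcal R=\delta_N+\frac1{u\sqrt N}+\frac1{\rho_uN}.\tag{2.1}$$

*Proof of Theorem 1.* Dominated convergence gives $\sqrt N\delta_N\to0$. For a non-lattice distribution, $\rho_u>0$ for every fixed $u$. Hence $\limsup_N\sqrt N\Delta_N\ll1/u$, and we let $u\to\infty$. ∎

*Proof of Theorem 2.* Use hats for quantities computed from the empirical distribution of $\mathbb X$. With probability one, this distribution converges weakly to that of $X_1$, and $(\hat\sigma,\hat\beta_3,\hat\kappa_3)\to(\sigma,\beta_3,\kappa_3)$. Fix such a realization. The characteristic functions converge uniformly on compact sets, so $\hat\rho_u\to\rho_u>0$ for every $u$. Since $|X_j-\overline X|\le(N\hat\beta_3)^{1/3}$ for $j\le N$,

$$\hat\delta_N\le\frac{\hat\beta_4}{\hat\sigma^4N}\le\frac{\hat\beta_3^{4/3}}{\hat\sigma^4N^{2/3}}=o(N^{-1/2}).$$

Apply (2.1) to the empirical distribution, and let first $N$ and then $u$ tend to infinity. This gives $\sup_x|\mathbf P\{T_N^*\le x\mid\mathbb X\}-\hat G(x)|=o(N^{-1/2})$. Since $|\hat G-G|\ll|\hat\kappa_3-\kappa_3|/\sqrt N$, Theorem 1 finishes the proof. ∎

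*Proof of Theorem 3.* Take $u=\sqrt N$ in (2.1) and use $\delta_N\le\beta_4/(\sigma^4N)$. ∎

We now prepare the proof of the proposition. Normalize so that $\mu=0$ and $\sigma=1$, and put

$$Y_j=Z_j\,\mathbb I\{|Z_j|\le1\},\qquad \eta_j=Y_j^2-1/N,\qquad \lambda=\kappa_3/\sqrt N .$$

The first three moments of $Z_1$ are $0$, $1/N$ and $\lambda/N$. By the definition of $\delta_N$,

$$N\,\mathbf P\{|Z_1|>1\}\le\mathcal R,\qquad N\,\mathbf EY_1^4\le\mathcal R,\qquad N\,|\mathbf EY_1^k-\mathbf EZ_1^k|\le\mathcal R\quad(k=1,2,3).\tag{2.2}$$

From $\mathbf EZ_1=0$, $\mathbf EZ_1^2=1/N$ and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we also get

$$\max\big(\mathbf P\{|Z_1|>1\},\,|\mathbf EY_1|,\,\mathbf EY_1^2\big)\le1/N,\qquad \mathbf E\,e^{Y_1}\le1+2/N.\tag{2.3}$$

The Cauchy–Schwarz inequality gives $|\lambda|\le\mathcal R+N\mathbf E|Y_1|^3\le\mathcal R+\mathcal R^{1/2}$. As $\Delta_N\ll1+|\lambda|$, the bound (2.1) is trivial when $\mathcal R>1/10$. Also $\mathcal R\ge1/N$, because $\rho_u\le1$. For the rest of the paper we therefore assume

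$$1/N\le\mathcal R\le1/10,\qquad|\lambda|\le2\mathcal R^{1/2}.\tag{2.4}$$

For $x\ge0$ and $A\subset\{1,\dots,N\}$ define

$$\xi_j=Y_j-\frac x2Y_j^2,\qquad S_A=\sum_{j\in A}Y_j,\qquad W_A=\sum_{j\in A}\xi_j,\qquad \eta_A=\sum_{j\in A}\eta_j.$$

The subscript is dropped when $A=\{1,\dots,N\}$. Finally, let $V=(Y_1^2+\dots+Y_N^2)^{1/2}$, so that $V^2=1+\eta$.

*Proof of Proposition 2.1.* We use two facts about sums of the i.i.d. variables $\xi_j$, both proved in Section 3. For $x\ge0$, $y\in\mathbb R$, $s\ge0$ and any index set $B$ with $|B|\ge\lfloor N/2\rfloor$,

$$\mathbf P\{W>x/2\}=1-G(x)+O(\mathcal R),\tag{2.5}$$

$$\mathbf P\{y<W_B\le y+s\}\ll(1+x)^{16}e^{-y}(s+\mathcal R).\tag{2.6}$$

*Step 1. The self-normalized sum.* We show that

$$\mathbf P\{S>xV\}=1-G(x)+O(\mathcal R)\qquad\text{for all }x\ge0.\tag{2.7}$$

Partition $\{1,\dots,N\}$ into sets $A$ and $B$, each with at least $\lfloor N/2\rfloor$ elements. We have

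$$S-xV=W-\frac x2+\frac x2(V-1)^2,\qquad (V-1)^2\le\eta^2\le4\max(\eta_A^2,\eta_B^2).$$

Consequently

$$0\le\mathbf P\{S>xV\}-\mathbf P\{W>x/2\}\le P_A+P_B,$$

where $P_A=\mathbf P\{x/2-2x\eta_A^2<W\le x/2\}$, and $P_B$ is defined likewise.

To bound $P_A$, condition on $(X_j)_{j\in A}$ and apply (2.6) with

$$s=2x\eta_A^2,\qquad y=x/2-s-W_A.$$

If $\eta_A^2\le1/8$, then $y\ge x/4-S_A$, because $W_A\le S_A$. The event $\eta_A^2>1/8$ has probability at most $8\,\mathbf E\eta_A^2$. Hence

$$P_A\ll\mathbf E\eta_A^2+(1+x)^{17}e^{-x/4}\;\mathbf E\,e^{S_A}(\eta_A^2+\mathcal R)\ll\mathcal R,$$

by the moment bounds of Lemma 4.1. The same argument applies to $P_B$, so (2.7) follows from (2.5).

*Step 2. Student's statistic.* Consider the event that $Y_j=Z_j$ for all $j\le N$ and $V^2>S^2/N$. Its complement has probability at most

$$N\,\mathbf P\{|Z_1|>1\}+\mathbf P\{|\eta|\ge1/2\}+\mathbf P\{S^2\ge N/2\}\ll\mathcal R.$$

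Here we used (2.2), Lemma 4.1 and the bound $\mathbf ES^2\le2$, which follows from (2.3). On this event $T_N=S/(V^2-S^2/N)^{1/2}$, so for $v\ge0$,

$$T_N>v\iff S>xV,\qquad\text{where}\quad x=v(1+v^2/N)^{-1/2}.$$

If $v=0$, then $x=v$. If $v>0$, then $x^{-2}-v^{-2}=1/N$, and since $|G'(y)|\ll y^{-3}$ for $y>0$,

$$|G(v)-G(x)|\ll\int_x^vy^{-3}\,dy=\frac1{2N}.$$

Thus (2.7) gives $|\mathbf P\{T_N\le v\}-G(v)|\ll\mathcal R$ for all $v\ge0$.

Replacing each $X_j$ by $-X_j$ changes the sign of $\kappa_3$ and leaves $\mathcal R$ unchanged. Hence also $|\mathbf P\{T_N<-v\}-G(-v)|\ll\mathcal R$ for $v\ge0$. As $G$ is continuous, (2.1) follows. ∎

**Remark.** On the event in Step 2, $S/V$ equals $\sum(X_j-\mu)/(\sum(X_j-\mu)^2)^{1/2}$. By (2.7), Theorems 1 and 3 therefore hold for this self-normalized sum too.

## 3. Expansions

It remains to expand the distribution of a sum of i.i.d. variables. The argument is the classical one of Esseen (1945), carried out on the line $1+it$ in place of $it$. This produces a factor $e^{-y}$, which absorbs every power of $x$ in the applications, so we do not economize on such powers.

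Fix $x\ge0$ and an index set $B$ with $m\ge\lfloor N/2\rfloor$ elements, and put $\tau=m/N$. Since $N\ge10$, we have $1/3\le\tau\le1$ and $m-2\ge N/4$. Let $p$ be the normal density with mean $-\tau x/2$ and variance $\tau$, and set

$$q=p-\tau\lambda\Big(\frac16p'''+\frac x2p''\Big).$$

Each of $|p(y)|$, $|p''(y)|$, $|p'''(y)|$ is $\ll e^{-|y+\tau x/2|}\le e^{-y}$. Hence

$$|q(y)|\ll(1+x)e^{-y},\qquad y\in\mathbb R.\tag{3.1}$$

**Lemma 3.1.** *Under (2.4), for all real $y$,*

$$\Big|\mathbf P\{W_B>y\}-\int_y^\infty q(w)\,dw\Big|\ll(1+x)^{16}e^{-y}\,\mathcal R.$$

Applying the lemma at $y$ and $y+s$ and using (3.1) gives (2.6). Taking $m=N$ and $y=x/2$ gives (2.5), because in that case

$$\int_{x/2}^\infty q(w)\,dw=1-\Phi(x)+\lambda\Big(\frac16\Phi'''(x)+\frac x2\Phi''(x)\Big)=1-G(x).$$

*Proof of Lemma 3.1.* Put

$$H(y)=e^y\Big(\mathbf P\{W_B>y\}-\int_y^\infty q(w)\,dw\Big).$$

*Step 1. Smoothing.* By (2.3), $\mathbf E\,e^{W_B}\le\mathbf E\,e^{S_B}\le e^2$. Markov's inequality and (3.1) then give $|H|\ll1+x$. By Fubini's theorem, $\int|H|\le\mathbf E\,e^{W_B}+\int e^w|q(w)|\,dw<\infty$. Since $\mathbf P\{W_B>y\}$ is non-increasing in $y$, for $0\le s\le1$ we have

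$$H(y+s)-H(y)\le(e^s-1)|H(y)|+e^{y+s}\int_y^{y+s}|q(w)|\,dw\ll(1+x)s.$$

This one-sided bound extends to all $s\ge0$ by subdivision. The smoothing inequality of Lemma 4.2 now gives, for every $T>0$,

$$\sup_y|H(y)|\ll\int_{-T}^T|\widehat H(t)|\,dt+\frac{1+x}T,\qquad \widehat H(t)=\int e^{ity}H(y)\,dy.\tag{3.2}$$

*Step 2. Taylor expansion.* For real $t$ write $z=1+it$, $K=(1+x)|z|$, and

$$a=\frac{z^2-xz}2,\qquad b=\lambda\Big(\frac{z^3}6-\frac{xz^2}2\Big),\qquad \phi=\mathbf E\,e^{z\xi_1},\qquad\psi=e^{a/N}.$$

We have $\int e^{zw}p^{(k)}(w)\,dw=(-z)^k\psi^m$ and $\int_{-\infty}^we^{zy}\,dy=e^{zw}/z$. Therefore

$$z\widehat H(t)=\phi^m-\psi^m(1+\tau b).$$

Since $\operatorname{Re}(z\xi_1)\le1$ and $|z\xi_1|\le K|Y_1|$, Taylor's formula gives

$$e^{z\xi_1}=1+zY_1+aY_1^2+\Big(\frac{z^3}6-\frac{xz^2}2\Big)Y_1^3+O(K^4Y_1^4).$$

By (2.2), it follows that $N(\phi-1)=a+b+O(K^4\mathcal R)$. Next, $\operatorname{Re}a\le1/2$, $|a|\le K^2$ and $1/N\le\mathcal R$. Hence $N(\psi-1)=a+O(K^4\mathcal R)$ and $\psi=1+O(K^2\mathcal R)$. As $|b|\ll K^3\mathcal R^{1/2}$, we obtain

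$$|N(\phi-\psi)-b\psi|\ll K^5\mathcal R,\qquad N|\phi-\psi|\ll K^4\mathcal R^{1/2}.\tag{3.3}$$

Let $r=\max(|\phi|,|\psi|)$. By (2.3), $r\le e^{2/N}$ for all $t$. In the identity

$$z\widehat H(t)=\big[\phi^m-\psi^m-m\psi^{m-1}(\phi-\psi)\big]+\tau\psi^{m-1}\big[N(\phi-\psi)-b\psi\big],$$

the first bracket is a Taylor remainder for $w\mapsto w^m$, of modulus at most $m^2|\phi-\psi|^2r^{m-2}$. So (3.3) yields

$$|z\widehat H(t)|\ll K^8\,\mathcal R\,r^{m-2}\qquad\text{for all real }t.\tag{3.4}$$

*Step 3. Decay of $r^{m-2}$.* Let $f(s)=\mathbf E\,e^{isX_1}$. We have $|e^{z\xi_1}-e^{zY_1}|\ll x|z|Y_1^2$ and

$$e^{zY_1}-e^{itY_1}=(e^{Y_1}-1)e^{itY_1}=Y_1+O(|z|Y_1^2).$$

Moreover, $|\mathbf E\,e^{itY_1}-f(t/\sqrt N)|\le2\,\mathbf P\{|Z_1|>1\}$. Taking expectations and using (2.3), we find an absolute constant $c_1>0$ such that

$$|\phi-f(t/\sqrt N)|\le c_1(1+x)|t|/N\qquad\text{for }|t|\ge1.\tag{3.5}$$

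For $|s|\le1/\beta_3\le1$, Taylor's formula gives $|f(s)|\le1-s^2/2+\beta_3|s|^3/6\le1-s^2/3$. For $1/\beta_3\le|s|\le u$ we have $|f(s)|\le1-\rho_u$. Thus

$$|f(t/\sqrt N)|\le1-\frac1N\min\Big(\frac{t^2}3,\ \rho_uN\Big)\qquad\text{for }|t|\le u\sqrt N.\tag{3.6}$$

Choose

$$L=(c_1+4)(1+x),\qquad T=\frac1{L\mathcal R}.$$

The definition of $\mathcal R$ shows that $T\le u\sqrt N$ and $LT\le\rho_uN$. Suppose that $3L\le|t|\le T$; this range may be empty. Then the minimum in (3.6) is at least $L|t|$, so (3.5) gives $|\phi|\le1-4|t|/N$. Since $|t|\ge12$, we also have $|\psi|\le e^{(1-t^2)/(2N)}\le e^{-4|t|/N}$. Recalling that $m-2\ge N/4$, we conclude that

$$r^{m-2}\le e^{-|t|}\qquad\text{for }3L\le|t|\le T.$$

For $|t|\le3L$ we use $r^{m-2}\le e^2$. Now (3.2) and (3.4) give

$$\sup_y|H(y)|\ll(1+x)^8\mathcal R\Big(\int_{-3L}^{3L}|z|^7dt+\int_{\mathbb R}|z|^7e^{-|t|}dt\Big)+(1+x)L\mathcal R\ll(1+x)^{16}\mathcal R.\qquad∎$$

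## 4. Auxiliary Results

**Lemma 4.1.** *Under (2.4), for $A\subset\{1,\dots,N\}$ and $h\in\{0,1\}$,*

$$\mathbf E\,e^{hS_A}\le e^2,\qquad\mathbf E\,e^{hS_A}\eta_A^2\ll\mathcal R.$$

*Proof of Lemma 4.1.* The first bound follows from (2.3). By (2.2) and (2.4), $|\mathbf E\eta_1|\le\mathcal R/N$ and $\mathbf E\eta_1^2\le\mathbf EY_1^4+N^{-2}\le2\mathcal R/N$. Using $|e^{hY_1}-1|\le2|Y_1|$ and the Cauchy–Schwarz inequality, we get

$$|\mathbf E\,e^{hY_1}\eta_1|\le|\mathbf E\eta_1|+2\,\mathbf E|Y_1\eta_1|\ll\mathcal R^{1/2}/N.$$

Expanding the square $\eta_A^2$ and using independence,

$$\mathbf E\,e^{hS_A}\eta_A^2\le e^2\Big(N\,\mathbf E\,e^{hY_1}\eta_1^2+N^2\big(\mathbf E\,e^{hY_1}\eta_1\big)^2\Big)\ll\mathcal R.\qquad∎$$

The last lemma is a known form of Esseen's smoothing inequality, associated with Ganelius; see Tenenbaum (1995, Chapter II.7). We include the standard proof.

**Lemma 4.2.** *Let $H:\mathbb R\to\mathbb R$ be bounded and integrable, and let $M\ge0$. Suppose that $H(y+s)-H(y)\le Ms$ for all $y\in\mathbb R$ and $s\ge0$. Then, for every $T>0$,*

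$$\|H\|:=\sup_y|H(y)|\ll I+\frac MT,\qquad\text{where}\quad I=\int_{-T}^T|\widehat H(t)|\,dt.$$

*Proof of Lemma 4.2.* Let $U$ have density $(1-\cos v)/(\pi v^2)$, whose characteristic function is $\max(1-|t|,0)$. Fourier inversion for this density gives, for every $w$,

$$|\mathbf E\,H(w+U/T)|=\frac1{2\pi}\Big|\int_{-T}^Te^{-itw}\Big(1-\frac{|t|}T\Big)\widehat H(t)\,dt\Big|\le I.$$

Choose the absolute constant $d$ so that $\mathbf P\{|U|\le d\}=3/4$. When $|U|\le d$,

$$H\Big(y+\frac{U+d}T\Big)-\frac{2dM}T\le H(y)\le H\Big(y+\frac{U-d}T\Big)+\frac{2dM}T.$$

Integrate over the event $\{|U|\le d\}$, and bound $|H|$ by $\|H\|$ on its complement. This gives

$$\frac34|H(y)|\le I+\frac14\|H\|+\frac{2dM}T.$$

Taking the supremum over $y$ proves the lemma. ∎
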